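\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\mm}{\boldsymbol m}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\T}{^{\mathsf T}}

\title{Exactly median-unbiased and efficient estimation of transaction costs in Roll's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spread estimates computed from closing prices are biased, and the bias moves with volatility. Recent characteristic function methods cancel its leading term when the spread is fixed and the innovations are Gaussian. We show that \emph{median} bias can be removed altogether. We work in Roll's model with a known upper bound on the spread, and treat three classes of innovations: i.i.d.\ Gaussian, i.i.d.\ with an arbitrary law, and sign-symmetric with an arbitrary volatility process. For each class we construct a randomized estimator that is exactly median unbiased at every sample size and every spread, together with exact confidence bounds. The estimator is asymptotically optimal among all median-unbiased estimators at positive spreads when the innovation density is positive and has finite Fisher information. For this optimality statement we also assume a unimodal density in the second class and finite-state Markov volatility in the third. At Gaussian innovations, optimality extends to spreads of order $n^{-1/4}$. The main step is to prove that one elementary family of characteristic function identities carries all the information about the spread in each class.
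\end{abstract}

\section{Introduction}\label{sec:intro}
When quotes are unavailable, trading costs have to be recovered from transaction prices. The resulting estimates are compared across securities and over time, so a bias that depends on volatility can be mistaken for a difference in liquidity. \citet{jahan2023} find a bias of this kind in the standard daily estimators when spreads are small relative to volatility.

The basic model is due to \citet{roll1984}. The efficient price has innovations $U_t$, and a trade takes place at a distance $c\geq0$ above or below it. The observed returns are
\begin{equation}\label{eq:model}
Y_t=c(Q_t-Q_{t-1})+U_t,\qquad t=1,\ldots,n,
\end{equation}
where the trade directions $Q_t=\pm1$ are independent fair signs, independent of the innovations. Roll estimates $c^2$ by minus the first autocovariance of the returns. \citet{hasbrouck2004,hasbrouck2009} uses the full Gaussian likelihood through a Gibbs sampler. \citet{chen2019} use characteristic functions (CFs) to obtain root-$n$ consistency for i.i.d.\ innovations with an unknown law.

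Our starting point is the work of \citet{rana2026}. For Gaussian innovations, they compare the CF at two frequencies to eliminate the innovation variance. They then tune the frequency so that the mean bias of order $n^{-1}$ vanishes. The correction is not uniform in $c$, it can raise the variance considerably, and at $c=0$ the CF estimator converges at the rate $n^{-1/8}$, against $n^{-1/4}$ for Roll. They leave open which estimator is best at bias reduction, and whether a bias-reducing estimator can improve on Hasbrouck's.

Mean bias cannot be removed by a bounded estimator. Under Gaussian innovations, the mean of any bounded statistic is an even entire function of $c$, so it cannot equal $c$ on an interval. We therefore change the criterion, and call $\widehat c$ \emph{median unbiased} if
\[
\Pr(\widehat c\leq c)\geq\tfrac12\quad\text{and}\quad\Pr(\widehat c\geq c)\geq\tfrac12
\]
for every spread and every innovation law in the model. This property survives taking square roots and truncating at zero, the two operations that bias Roll's estimator.

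In this article, we answer both questions for median bias, assuming a known upper bound on $c$. We consider Gaussian innovations, arbitrary i.i.d.\ innovations, and sign-symmetric innovations with arbitrary volatility. In each model we construct a randomized estimator that is exactly median unbiased for every $n$ and every $c$ (Theorem~\ref{thm:exact}). In the third model this holds conditionally on the whole volatility path, so volatility has no effect on the probability of overestimating a spread.

We then show that no median-unbiased estimator is asymptotically more concentrated, at positive spreads under the regularity conditions of Section~\ref{sec:bound} and near zero spread under Gaussian innovations (Theorems~\ref{thm:clt} and~\ref{thm:bound}). In the Gaussian model, exactness therefore costs nothing to first order relative to regular estimators based on the full likelihood. In the i.i.d.\ model, we obtain the semiparametric efficiency bound for the basic problem of \citet{chen2019} and an estimator attaining it. In the third model, we obtain the sharp bound for estimators whose median is unaffected by volatility. To our knowledge, neither an exactly median-unbiased consistent estimator nor these last two bounds were known.

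The construction uses a family of CF identities that extends the one in \citet{rana2026}. We find a combination of these identities that increases with $c$ for every possible sample, and we prove that the family exhausts the information about $c$. The last step of the construction, which turns a sum of bounded terms into an exact test, is a betting recursion adapted from \citet{shafer2001} and \citet{martinez2026}.

Section~\ref{sec:model} introduces the identities and a preliminary estimator. Section~\ref{sec:estimator} constructs the main estimator. Section~\ref{sec:efficiency} gives its limit law, the matching lower bound, and a comparison with Roll's estimator. Section~\ref{sec:conclusion} concludes. Related work and all proofs are in the appendices.

\section{Model and identification}\label{sec:model}
Choose the unit of price so that the known upper bound on $c$ equals one, and write $\theta=c^2\in[0,1]$. A dot denotes a derivative in $\theta$, and $\vartheta$ denotes a trial value of $\theta$. We use \eqref{eq:model} with one of three models for the innovations.
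\begin{itemize}
\item[(G)] The $U_t$ are i.i.d.\ $N(0,V)$, with $V>0$ unknown.
\item[(I)] The $U_t$ are i.i.d.\ with an arbitrary unknown law.
\item[(S)] The joint law of the $U_t$ is unchanged when any of their signs are reversed, and is otherwise arbitrary.
\end{itemize}
Model (S) includes deterministic heteroskedasticity, symmetric GARCH, stochastic volatility without leverage, and symmetric jumps. It requires neither moments nor stationarity. Let $\cA$ be the $\sigma$-field generated by all the $|U_t|$ in model (S), and the trivial $\sigma$-field in the other two. Given $\cA$, the innovations are independent. Hence stretches of returns separated by one unused return are conditionally independent.

For $u\in\R^\ell$, the CF of the vector $(c(Q_t-Q_{t-1}))_{t\leq\ell}$ is
\[
K_\theta(u)=\prod_{t=0}^{\ell}\cos\{c(u_t-u_{t+1})\},\qquad u_0=u_{\ell+1}=0.
\]
This is an entire function of $\theta$. We call $u,v\in\R^\ell$ \emph{matched} if they have the same Euclidean norm in model (G), differ by a permutation of coordinates in model (I), or differ by sign changes of coordinates in model (S). For a matched pair, define
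\begin{equation}\label{eq:matched}
m_{u,v}(y;\theta)=K_\theta(v)e^{iu\cdot y}-K_\theta(u)e^{iv\cdot y}.
\end{equation}
Given $\cA$, the CF of $\ell$ consecutive innovations takes the same value at $u$ and $v$. It follows that, at the true $\theta$,
\begin{equation}\label{eq:identity}
\E\{m_{u,v}(Y_{t+1},\ldots,Y_{t+\ell};\theta)\mid\cA\}=0.
\end{equation}
The identity of \citet{rana2026} corresponds to $u=(2a,0,\ldots,0)$ and $v=(a,0,a,0,a,0,a)$. That of \citet{chen2019} corresponds to $u=(a,b,0)$ and $v=(a,0,b)$.

The moments \eqref{eq:matched} oscillate in $\theta$, which makes the location of their roots hard to control. We now give a combination that is monotone. Put
\[
\psi(y)=\int_0^1\frac{(1-u)^2}{u}\sin(uy)\,du,\qquad
\chi_c(y)=\int_0^1\frac{(1-u)^2}{u}\tan(cu)\cos(uy)\,du,
\]
and, for $y\in\R^3$,
\[
g(y;\theta)=
\begin{cases}
\psi(y_1)\psi(y_2)+\chi_c(y_1)\chi_c(y_2)&\text{in (G) and (S)},\\
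\psi(y_1)\{\psi(y_2)-\psi(y_3)\}+\chi_c(y_1)\chi_c(y_3)&\text{in (I)}.
\end{cases}
\]

\begin{lemma}\label{lem:anchor}
At the true $\theta$, $\E\{g(Y_{t+1},Y_{t+2},Y_{t+3};\theta)\mid\cA\}=0$. On $\R^3\times[0,1]$ we have $|g|\leq9$, the functions $g,\dot g,\ddot g$ are bounded and Lipschitz, and for an absolute constant $\kappa>0$,
\begin{equation}\label{eq:slope}
\dot g(y;\theta)\geq\kappa(1+|y|^2)^{-2}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:anchor}. The lemma already gives an exact estimator. Take the $k=\lfloor(n+1)/4\rfloor$ triples $y^{(j)}=(Y_{4j-3},Y_{4j-2},Y_{4j-1})$. Draw $W_1,\ldots,W_k$ uniformly on $[-9,9]$ and $W$ uniformly on $[0,1]$, independently of each other and of the data. Let $F_k$ be the distribution function of the sum of $W$ and an independent $\operatorname{Bin}(k,1/2)$ variable. For $0<\alpha<1$, set
\[
\check\theta_\alpha=\inf\bigl\{\vartheta\in[0,1]:
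F_k\bigl(W+\#\{j:g(y^{(j)};\vartheta)\geq W_j\}\bigr)\geq1-\alpha\bigr\}.
\]
Here and below, the infimum of the empty set is one. We call a family $T_\alpha$ of randomized statistics \emph{exact} if it is nonincreasing in $\alpha$ and, for every innovation law in the model and every $\alpha$,
\begin{equation}\label{eq:exact}
\begin{aligned}
\Pr(T_\alpha\leq\theta\mid\cA)&=\alpha\quad\text{if }0\leq\theta<1,\\
\Pr(T_\alpha<\theta\mid\cA)&=\alpha\quad\text{if }0<\theta\leq1.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:simple}
The family $\check\theta_\alpha$ is exact for every $n$. For $n\geq3$ and $x>0$,
\[
\Pr(|\check\theta_{1/2}-\theta|>x\mid\cA)\leq2e^{-k(\bar\kappa x/18)^2},\qquad
\bar\kappa=\frac\kappa k\sum_{j=1}^k\E\{(1+|y^{(j)}|^2)^{-2}\mid\cA\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:simple}. This estimator uses a single moment and adds a great deal of noise. The next section removes both losses asymptotically.

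\section{Pilot selection and exact bias correction}\label{sec:estimator}

\subsection{Selecting a moment}
Let $L=\lceil\log n\rceil+3$ and $\delta=1/L$. Divide the data into $N=\lfloor n/(L+1)\rfloor$ blocks $X_1,\ldots,X_N$ of $L$ returns, discarding one return after each block. The first $N_0=\lceil N/L\rceil$ blocks form the pilot.

Fix a list $m_1=g,m_2,m_3,\ldots$ whose later entries are the real and imaginary parts of all the moments \eqref{eq:matched} with rational frequencies. Let $d\leq L$ be the largest integer such that each of $m_1,\ldots,m_d$ involves at most $L$ consecutive returns and has frequency coordinates in $[-L,L]$. Define $\mm(X;\vartheta)\in\R^d$ by summing each $m_i$ over all its positions within the block $X$ and dividing by $L+1$. Write $g_L$ for the first coordinate of $\mm$.

Let $\widetilde\theta\in[0,1]$ minimize the absolute value of the pilot average of $g_L$. Let $\widehat D$ and $\widehat\Omega$ be the pilot averages of $\dot\mm$ and $(L+1)\mm\mm\T$ at $\widetilde\theta$. We use a regularized form of the optimal weights of \citet{hansen1982}:
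\[
\widehat w=(\widehat\Omega+\delta I_d)^{-1}\widehat D,\qquad
\widehat\cI=\widehat w\T\widehat D,\qquad
\widehat\cV=\widehat w\T\widehat\Omega\widehat w.
\]
These weights are useful only near $\widetilde\theta$, so elsewhere we return to $g_L$. Fix a smooth $\rho_0:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. With $\rho(\vartheta)=\rho_0\{e^{\sqrt L}(\vartheta-\widetilde\theta)\}$, define
\begin{equation}\label{eq:mstar}
m^*(X;\vartheta)=\rho(\vartheta)\,\widehat w\T\mm(X;\vartheta)
+\{1-\rho(\vartheta)\}\min\{\widehat\cI/\widehat D_1,L\}\,g_L(X;\vartheta).
\end{equation}
The vectors $\mm,\dot\mm,\ddot\mm$ and $\widehat w$ are bounded by a fixed power of $L$. We can therefore fix a deterministic $A\geq1$, with $A=n^{o(1)}$, that bounds $m^*$, $g_L$ and their first two derivatives in $\vartheta$ for all data.

\subsection{Enforcing monotonicity}
Divide the remaining blocks into $J=\lfloor(N-N_0)/M\rfloor$ consecutive groups of
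\[
M=\lceil n^{1/4}+6A^2L^2\rceil
\]
blocks. Fix a uniform grid on $[0,1]$ with $\lceil4AL\rceil$ intervals. For a block $i$, let $\beta_i$ be the smallest value on this grid of the two functions
\[
\frac1M\sum_{k\neq i}\dot m^*(X_k;\cdot)\qquad\text{and}\qquad
\frac1M\sum_{k\neq i}\dot g_L(X_k;\cdot),
\]
where the sums run over the other blocks of its group. Put $\omega_i=\min\{1,(L\beta_i-1)_+\}$. For group $j$, define
\begin{equation}\label{eq:xi}
\begin{aligned}
\zeta_j(\vartheta)&=\sum_{i\in\text{group }j}\bigl\{\omega_im^*(X_i;\vartheta)+(1-\omega_i)g_L(X_i;\vartheta)\bigr\},\\
\xi_j(\vartheta)&=\zeta_j(\vartheta)\Big/\max\Bigl\{\sqrt{JM\widehat\cV/(L+1)},\ MAL^2\Bigr\}.
\end{aligned}
\end{equation}
Thus a block uses $m^*$ only if the rest of its group certifies a positive slope. Because $\omega_i$ does not involve $X_i$, the sum keeps mean zero at the true parameter.

\subsection{The estimator}
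Let $\Phi$ be the standard normal distribution function, and put
\[
b(p)=\min\{\Phi'(\Phi^{-1}(p)),\,Lp,\,L(1-p)\},\qquad\tau_j=1+\delta-j/J.
\]
Starting from $p_0=\alpha$, define
\begin{equation}\label{eq:recursion}
p_j=p_{j-1}+b(p_{j-1})\,\xi_j(\vartheta)/\sqrt{\tau_{j-1}},\qquad j=1,\ldots,J.
\end{equation}
At the true parameter this is a martingale in $(0,1)$. It approximates the conditional rejection probability of a Gaussian test based on $\sum_j\xi_j$. With $W$ uniform on $[0,1]$ and independent of the data, set
\begin{equation}\label{eq:estimator}
\widehat\theta_\alpha=\inf\{\vartheta\in[0,1]:p_J(\vartheta,\alpha)\geq W\},\qquad
\widehat c=\sqrt{\widehat\theta_{1/2}}.
\end{equation}

\begin{algorithm}[ht]
\caption{Exact spread estimation}\label{alg:main}
\begin{algorithmic}[1]
\Require Returns $Y_1,\ldots,Y_n$, one of the models (G), (I), (S), and a level $\alpha$.
\State If $J=0$, return $\widehat\theta_\alpha=\check\theta_\alpha$. This condition depends only on $n$.
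\State Compute $m^*$ in \eqref{eq:mstar} from the pilot.
\State Compute the weights $\omega_i$ in each group.
\State Draw $W$ and return $\widehat\theta_\alpha$ from \eqref{eq:xi}--\eqref{eq:estimator}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
In each of the models \textup{(G)}, \textup{(I)} and \textup{(S)}, and for every $n\geq1$, the family $\widehat\theta_\alpha$ of Algorithm~\ref{alg:main} is exact in the sense of \eqref{eq:exact}. In particular, $\widehat c$ is median unbiased for all $c\in[0,1]$. For $0<c<1$, the interval $[\widehat\theta_{1-\alpha/2},\widehat\theta_{\alpha/2}]$ contains $c^2$ with probability exactly $1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. It also shows that $p_J$ is increasing in $\vartheta$, so \eqref{eq:estimator} can be solved by bisection. Any fixed polynomial accuracy requires $n^{1+o(1)}$ evaluations of the moment functions.

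\section{Asymptotic distribution and efficiency}\label{sec:efficiency}

\subsection{A central limit theorem}
Suppose now that $(U_t)$ is stationary. Let $F$ be a square integrable function of finitely many returns with $\E(F\mid\cA)=0$, and let $F^{(k)}$ be its shift by $k$ dates. Its long-run variance is the finite sum $\cV(F)=\sum_k\E\{FF^{(k)}\}$. Let $\cM$ be the real linear span of all shifts of $g$ and of the real and imaginary parts of \eqref{eq:matched}. The information in these moments is
\begin{equation}\label{eq:information}
\cI=\sup_{m\in\cM}\{2\E\dot m-\cV(m)\},
\end{equation}
with everything evaluated at $\theta$. Equivalently, $\cI$ is the least constant for which $(\E\dot m)^2\leq\cI\,\cV(m)$ on $\cM$. It depends on the model, on $\theta$ and on the innovation law, and it is positive by Lemma~\ref{lem:anchor}.

\begin{theorem}\label{thm:clt}
Let $(U_t)$ be a stationary process in the chosen model, with strong mixing coefficients $O(k^{-\gamma})$ for some $\gamma>0$. Fix $\theta\in[0,1)$ with $\cI<\infty$, and let the true parameter be $\theta_n=\theta+O(n^{-1/2})$. If $\theta_n+x/\sqrt n\geq0$ for all large $n$, then
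\begin{equation}\label{eq:clt}
\Pr\{\sqrt n(\widehat\theta_\alpha-\theta_n)\leq x\}\longrightarrow\Phi\{\Phi^{-1}(\alpha)+x\sqrt\cI\}.
\end{equation}
In particular, for fixed $0<c<1$,
\[
\sqrt n(\widehat c-c)\Rightarrow N\bigl(0,(4c^2\cI)^{-1}\bigr).
\]
For $c_n=hn^{-1/4}$ with $h\geq0$, and $Z\sim N(0,1)$,
\[
n^{1/4}\widehat c\Rightarrow\sqrt{\max(0,h^2+\cI^{-1/2}Z)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}. No moments of the innovations are needed.

\subsection{A matching lower bound}\label{sec:bound}
We call an innovation law \emph{regular} if $U_t=\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are i.i.d.\ with an everywhere positive, absolutely continuous density $f$ satisfying
\[
\int(1+x^2)\frac{f'(x)^2}{f(x)}\,dx<\infty,
\]
and the following holds.
\begin{itemize}
\item In model (G), $\sigma_t=1$ and $f$ is centered Gaussian.
\item In model (I), $\sigma_t=1$ and $f$ is unimodal.
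\item In model (S), $f$ is even, and $(\sigma_t)$ is a stationary Markov chain on a finite subset of $(0,\infty)$, with positive transition probabilities and independent of $(\varepsilon_t)$. A constant $\sigma_t$ is allowed.
\end{itemize}
Gaussian, Laplace and Student densities all qualify in (I) and (S). These conditions specify where precision is measured. The estimator does not use them.

\begin{theorem}\label{thm:bound}
Fix one of the three models. Suppose that either
\begin{enumerate}
\item[\textup{(a)}] $0<\theta<1$ and the innovation law is regular, or
\item[\textup{(b)}] $\theta=0$ and the innovations are i.i.d.\ $N(0,V)$.
\end{enumerate}
Then $\cI<\infty$, and $\cI=V^{-2}$ in case \textup{(b)}. Let $T_n$ be any sequence of possibly randomized estimators of the squared spread that are median unbiased in the model. If the true parameter is $\theta_n=\theta+O(n^{-1/2})$, then
\begin{equation}\label{eq:bound}
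\limsup_{n\to\infty}\Pr\{-x_1<\sqrt n(T_n-\theta_n)<x_2\}
\leq\Phi(x_2\sqrt\cI)-\Phi(-x_1\sqrt\cI)
\end{equation}
for all $x_1,x_2>0$ such that $\theta_n\geq x_1/\sqrt n$ eventually. The estimator $\widehat\theta_{1/2}$ attains this bound.
\end{theorem}

In models (G) and (I), the proof uses median unbiasedness only in the limit, along local parametric submodels. The bound therefore also applies to every regular estimator with a centered normal limit, whether it is built from moments or from the full likelihood. So $1/\cI$ is the parametric efficiency bound in (G) and the semiparametric one in (I).

We briefly describe the proof, which is in Appendices~\ref{app:bound} and~\ref{app:boundary}. We must show that any part of the score orthogonal to all the moments \eqref{eq:matched} can be reproduced by changing the innovation law. In (G) and (I), the orthogonality relations form a functional equation, and solving it gives the least favorable submodel. In (S), the nuisance parameter is a law on $\R^n$. There we cut the sample into nearly independent stretches and use spectral synthesis to reproduce the score by \emph{signed} innovation laws. Signed laws suffice because exact median unbiasedness is a linear constraint.

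\subsection{Comparison with Roll's estimator}
Roll's estimator of $\theta$ is based on the moment $Y_1Y_2+\theta$, and has variance coefficient $L_R=\cV(Y_1Y_2+\theta)$. For i.i.d.\ Gaussian innovations, $L_R=V^2+4V\theta+5\theta^2$ \citep{rana2026}.

\begin{proposition}\label{prop:roll}
In each model, if $(U_t)$ is stationary with mean zero and a finite fourth moment, then $1/\cI\leq L_R$. In model \textup{(S)} at $\theta=0$, for regular i.i.d.\ innovations with density $f$,
\[
\cI\geq I_f^2,\qquad I_f=\int f'^2/f.
\]
\end{proposition}

The proof is in Appendix~\ref{app:roll}. Thus removing the median bias does not increase the leading variance over Roll's. At spreads of order $n^{-1/4}$, Theorem~\ref{thm:bound}(b) shows that protection against arbitrary volatility is free to first order when the innovations are in fact i.i.d.\ Gaussian. For other densities with variance $V$, Roll's coefficient at zero spread is $V^2$, which exceeds ours by a factor of at least $(VI_f)^2$. For Laplace innovations this factor is four.

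\section{Conclusion}\label{sec:conclusion}
In Roll's model with a bounded spread, median bias can be eliminated at every sample size, even when the innovation law or the volatility path is unknown. Under the conditions of Theorem~\ref{thm:bound}, the estimator that does so is asymptotically optimal. CF methods lose no information once joint CFs of many consecutive returns are used.

The results have limits. The estimator is randomized, and our guarantees concern median bias only. The tuning constants were chosen for the proofs and are very conservative. With a year of daily data, Algorithm~\ref{alg:main} returns the preliminary estimator, which is exact but imprecise, and we report no numerical experiments. The lower bound near zero spread is proved only at Gaussian innovations. Finally, leverage effects, dependent trade directions and a regression on market returns lie outside our models. A practical tuning and these extensions are natural next steps.

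\appendix

\section{Literature review}
\citet{harris1990} studies the small-sample bias of Roll's estimator. \citet{hasbrouck2004,hasbrouck2009} avoids undefined estimates by placing a prior on nonnegative spreads. \citet{corwin2012}, \citet{abdi2017} and \citet{ardia2024} gain precision from daily highs and lows. Our lower bound concerns closing prices only and does not apply to such data.

\citet{chen2017,chen2019} identify and estimate the spread by comparing joint and marginal CFs. \citet{gassiat2016} use the same comparison to obtain root-$n$ estimators in translation hidden Markov models with an unknown noise law. \citet{moss2024} construct efficient estimators of the transition matrix in semiparametric hidden Markov models. Here the transitions are known and the parameter is a translation. That CF moments can approach likelihood efficiency in parametric i.i.d.\ problems goes back to \citet{feuerverger1981}. Reaching a semiparametric bound through a growing set of moments goes back to \citet{chamberlain1987}.

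The passage from a power bound to a concentration bound for median-unbiased estimators is due to \citet{pfanzagl1970}. \citet{pfanzagl1979} constructs optimal median-unbiased estimators in exponential families with nuisance parameters. \citet{coudin2009} use signs for exact regression inference under unknown heteroskedasticity. In Roll's model the signs of the innovations are unobserved even when a positive $c$ is known.

Proposition~\ref{prop:simple} combines Lemma~\ref{lem:anchor} with two standard devices: random rounding of bounded variables to binary ones, and the randomized binomial limits of \citet{stevens1950}. Tracking a Gaussian conditional expectation by a martingale is the method of \citet{shafer2001}. \citet{martinez2026} use a Gaussian betting strategy to obtain valid intervals for a bounded mean with the width given by the central limit theorem. The recent preprint \citet{loot2026} uses leave-one-out bets to obtain exact coverage and optimal asymptotic width for a bounded mean. We claim no novelty for these devices. For a mean, the estimating function is given and is monotone in the parameter. Our contribution is to produce monotone, nuisance-free estimating functions for the spread and to prove that they lose no information.

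\section{Technical lemmas and the preliminary estimator}

\subsection{A variance bound}
Let $F$ depend on $\ell$ consecutive returns, with $\E(F\mid\cA)=0$. Its shifts by multiples of $\ell+1$ are conditionally independent, and hence uncorrelated. Split $\sum_{k\leq n}F^{(k)}$ into $\ell+1$ residue classes, apply the triangle inequality in $L^2$, and let $n\to\infty$. This gives
\begin{equation}\label{eq:window}
\cV(F)\leq(\ell+1)\E F^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
\begin{proof}
For scalars $u,v$ with $C=\cos(cu)\cos(cv)\neq0$, and for $k\geq3$, put
\begin{equation}\label{eq:euv}
\begin{aligned}
e_{u,v}&=\sin(uy_1)\sin(vy_2)+\tan(cu)\tan(cv)\cos(uy_1)\cos(vy_2),\\
e^{k}_{u,v}&=\sin(uy_1)\{\sin(vy_2)-\sin(vy_k)\}+\tan(cu)\tan(cv)\cos(uy_1)\cos(vy_k).
\end{aligned}
\end{equation}
The addition formulas give
\[
e_{u,v}=-\frac{\operatorname{Re}m_{(u,v),(u,-v)}}{2C^2},\qquad
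e^k_{u,v}=-\frac1{4C^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,
m_{(\epsilon u,\epsilon'v,0,\ldots,0),(\epsilon u,0,\ldots,0,\epsilon'v)}.
\]
By \eqref{eq:identity}, $e_{u,v}$ is conditionally centered in (G) and (S), and $e^k_{u,v}$ is centered in (I). The function $g$ is the integral of $e_{u,v}$ or $e^3_{u,v}$ against $(1-u)^2(1-v)^2/(uv)$ over $[0,1]^2$. The integrals over $[\epsilon,1]^2$ are bounded uniformly in $\epsilon$ and $y$, because the sine integral $\operatorname{Si}$ is bounded. Bounded convergence shows that $g$ is conditionally centered.

We have $\psi(y)=\int_0^12(1-u)\operatorname{Si}(uy)\,du$, so $|\psi|\leq2$. Also $|\chi_c|\leq\tan(1)/3<1$. Thus $|g|\leq9$. The other regularity claims hold because $\psi'$ is bounded and $\tan(cu)\tan(cv)/(uv)$ is analytic in $(\theta,u,v)$ near $[0,1]^3$.

For the slope we use the argument behind P\'olya's criterion. Let $r(u)=(1-u)^2\sec^2(cu)$ and $x=c(1-u)\tan(cu)$. Then
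\[
r''(u)=\sec^2(cu)\{2(1-x)(1-3x)+2c^2(1-u)^2\}.
\]
For $c,u\in[0,1]$ we have $0\leq x\leq u(1-u)/(1-u^2/2)<1/3$. Hence $r''$ is bounded below by a positive constant. Since $r(1)=r'(1)=0$, two integrations by parts give
\[
\partial_c\chi_c(y)=\int_0^1r(u)\cos(uy)\,du=\int_0^1r''(u)\frac{1-\cos(uy)}{y^2}\,du\geq\frac{\kappa_1}{1+y^2}
\]
for some $\kappa_1>0$. As $\chi_0=0$, we also have $\chi_c(y)\geq c\kappa_1/(1+y^2)$. Applying $\partial_\theta=(2c)^{-1}\partial_c$ to the product of two such factors proves \eqref{eq:slope} with $\kappa=\kappa_1^2$. The case $\theta=0$ follows by continuity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:simple}}\label{app:simple}
\begin{proof}
Condition on $\cA$. The count in the definition of $\check\theta_\alpha$ is nondecreasing in $\vartheta$. Its terms are independent, with success probabilities $\frac12+\frac1{18}\E\{g(y^{(j)};\vartheta)\mid\cA\}$. At $\vartheta=\theta$ the count is $\operatorname{Bin}(k,1/2)$ and almost surely has no jump. The value of $F_k$ there is uniform, which proves exactness.

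The median of $F_k$ is $(k+1)/2$. At $\vartheta=\theta\pm x\in[0,1]$, the mean of $W$ plus the count differs from this median by at least $k\bar\kappa x/18$, in the corresponding direction. Hoeffding's inequality for $k+1$ variables in $[0,1]$, with $2k/(k+1)\geq1$, gives the bound.
\end{proof}

\section{Proofs of exactness and the limit law}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
By Proposition~\ref{prop:simple}, we may assume $J\geq1$. We first show that each $\zeta_j$ is strictly increasing for all data. Define $\beta$ and $\omega$ like $\beta_i$ and $\omega_i$, but without omitting a block. Then $|\beta_i-\beta|\leq A/M$ and $|\omega_i-\omega|\leq AL/M$. Hence
\begin{equation}\label{eq:decomposition}
\zeta_j=\omega\sum_im^*(X_i)+(1-\omega)\sum_ig_L(X_i)+R_j,\qquad |R_j|,|\dot R_j|\leq2A^2L.
\end{equation}
If every $\omega_i$ is zero, then $\zeta_j=\sum_ig_L(X_i)$ is strictly increasing by Lemma~\ref{lem:anchor}. Otherwise $\beta>\delta-A/M$. Between grid points, the average slopes can fall by at most $\delta/4$. Since $M\geq6A^2L^2$, we obtain on all of $[0,1]$
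\[
\frac{\dot\zeta_j}M\geq\delta-\frac AM-\frac\delta4-\frac{2A^2L}M\geq\frac\delta4.
\]

The function $b$ is concave, vanishes at $0$ and $1$, and is at most $L\min(p,1-p)$. It is therefore $L$-Lipschitz. Also $|\xi_j|/\sqrt{\tau_{j-1}}\leq L^{-3/2}$. Each step of \eqref{eq:recursion} is thus an increasing bijection of $(0,1)$, and is strictly increasing in $\xi_j$. By induction, $p_J(\vartheta,\alpha)$ lies in $(0,1)$ and is continuous and strictly increasing in both arguments.

Let $\cC$ be generated by $\cA$ and the pilot. Given $\cC$, the remaining blocks are independent, and $m^*(X_i;\theta)$ and $g_L(X_i;\theta)$ are centered. The weight $\omega_i$ depends only on the pilot and the other blocks of its group. Hence the $\xi_j(\theta)$ are conditionally independent and centered, and $\E\{p_J(\theta,\alpha)\mid\cC\}=\alpha$. Finally,
\[
\{\widehat\theta_\alpha\leq\theta\}=\{p_J(\theta,\alpha)\geq W\}\ \ (\theta<1),\qquad
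\{\widehat\theta_\alpha<\theta\}=\{p_J(\theta,\alpha)>W\}\ \ (\theta>0).
\]
Both events have conditional probability $\alpha$. Monotonicity in $\alpha$ follows from that of $p_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
\begin{proof}
Call a quantity \emph{small} if it is $O(n^{-\eta})$ for some $\eta>0$. It remains small after multiplication by $n^{o(1)}$. We have $d\to\infty$, $M\sim n^{1/4}$, $J=n^{3/4+o(1)}$ and $JM(L+1)/n\to1$.

\emph{Step 1: the population weights.} Let $D=\E\dot\mm$ and $\Omega=(L+1)\E\mm\mm\T$, computed at $\theta$. Put
\[
w=(\Omega+\delta I_d)^{-1}D,\qquad\cI_n=w\T D,\qquad\cV_n=w\T\Omega w.
\]
Since $w\T\mm\in\cM$, \eqref{eq:information} and \eqref{eq:window} give $\cI_n^2\leq\cI\cV_n\leq\cI\cI_n$. On the other hand,
\[
\cI_n=\max_{a\in\R^d}\{2a\T D-a\T\Omega a-\delta|a|^2\}.
\]
For a fixed finitely supported $a$, the expression in braces tends to $2\E\dot m-\cV(m)$, where $m=\sum_ia_im_i$. Rational matched pairs are dense among matched pairs; in (G), use reflections in rational vectors. Shifting a term of $m$ changes neither $\E\dot m$ nor $\cV(m)$. Hence $\liminf\cI_n\geq\cI$, and so
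\[
\cI_n\to\cI,\qquad\cV_n\to\cI.
\]

\emph{Step 2: the pilot and the weights $\omega_i$.} The entries of $\mm$, $\dot\mm$ and $\mm\mm\T$ are bounded and Lipschitz in $(X,\vartheta)$, with constants that are powers of $L$. In particular, replacing the true parameter $\theta_n$ by $\theta$ changes their means by a small amount. Consider an average of such an entry over at least $n^{1/4}$ consecutive blocks. By the covariance inequality for bounded mixing variables, its variance is small. Using a grid in $\vartheta$ of mesh $n^{-\eta}$ with $\eta$ sufficiently small, we conclude that
\begin{equation}\label{eq:uniform}
\E\sup_\vartheta|\text{average}-\text{mean}|\quad\text{is small}.
\end{equation}
By Jensen's inequality, the same holds for the conditional expectation of the average given $\cA$.

The mean of $g_L(X;\vartheta)$ vanishes at $\theta_n$, and its slope is bounded above and below by positive constants. Thus there is a pilot event $\mathcal P$, whose complement has small probability, on which
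\[
\widetilde\theta-\theta_n,\quad\widehat D-D,\quad\widehat w-w,\quad\widehat\cI-\cI_n,\quad\widehat\cV-\cV_n
\]
are all small. We work on $\mathcal P\in\cC$ from now on. For large $n$, the minimum in \eqref{eq:mstar} and the maximum in \eqref{eq:xi} are attained by their first arguments.

Hold the pilot fixed, and let $\mu(\vartheta)$ be the integral of $m^*(\cdot\,;\vartheta)$ against the law of a block. The integrals of $\widehat w\T\mm$ and $(\widehat\cI/\widehat D_1)g_L$ both vanish at $\theta_n$. Their second derivatives are bounded by a power of $L$, so both have slope $\cI+o(1)$ on $|\vartheta-\theta_n|\leq3e^{-\sqrt L}$. On this interval they differ by $o(e^{-\sqrt L})$, while $\dot\rho=O(e^{\sqrt L})$. Hence $\dot\mu=\cI+o(1)$ there. Outside it, $\rho=0$. So $\dot\mu$ is bounded below by a positive constant on $[0,1]$. By \eqref{eq:uniform}, any given group has all $\omega_i=1$, except with small probability.

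\emph{Step 3: the increments.} Put $\vartheta_n=\theta_n+x/\sqrt n$ and $\xi_j=\xi_j(\vartheta_n)$. These variables are independent given $\cC$, and $|\xi_j|\leq n^{-1/4+o(1)}$. At $\theta_n$, the two sums in \eqref{eq:decomposition} have conditionally independent centered terms bounded by $A$. Moving to $\vartheta_n$ changes them by at most $AM|x|/\sqrt n$. Thus, for every fixed $q\geq1$,
\begin{equation}\label{eq:moments}
\E(|\xi_j|^q\mid\cC)\leq n^{o(1)}J^{-q/2}.
\end{equation}

The difference $\xi_j-\xi_j(\theta_n)$ has the sign of $x$ and is bounded by $n^{o(1)}/J$. By Step 2 and \eqref{eq:uniform}, except with small probability it equals
\[
\frac{M\{\cI+o(1)\}x/\sqrt n}{\sqrt{JM\widehat\cV/(L+1)}}=\frac{x\sqrt\cI+o(1)}J.
\]
So the means $\E(\xi_j\mid\cC)$ have a common sign, and their sum tends to $x\sqrt\cI$ in probability.

Let $\xi_j^\circ=\{JM\cV_n/(L+1)\}^{-1/2}\sum_iw\T\mm(X_i;\vartheta_n)$, summing over group $j$. It also satisfies \eqref{eq:moments}. When all $\omega_i=1$, the variable $\xi_j$ has the same form with $\widehat w,\widehat\cV$ in place of $w,\cV_n$. Using the Cauchy--Schwarz inequality on the complementary event, we find that $J\E\{\boldsymbol1_{\mathcal P}(\xi_j-\xi_j^\circ)^2\}$ is small. Conditional independence of the blocks and the conditional form of \eqref{eq:uniform} show that $J\E\{(\xi_j^\circ)^2\mid\cC\}-1$ is small in $L^1$. Therefore
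\begin{equation}\label{eq:variances}
\E\Bigl\{\boldsymbol1_{\mathcal P}\sum_j\bigl|\E(\xi_j^2\mid\cC)-J^{-1}\bigr|\Bigr\}\quad\text{is small}.
\end{equation}
Lyapunov's theorem and Kolmogorov's inequality, applied conditionally, now give
\[
\sum_{j\leq J}\xi_j\Rightarrow N(x\sqrt\cI,1),\qquad\max_{k\leq J}\Bigl|\sum_{j\leq k}\xi_j\Bigr|=O_p(1).
\]

\emph{Step 4: the recursion.} Put $Z_j=\sqrt{\tau_j}\,\Phi^{-1}(p_j)$, and stop when $|Z_j|$ first exceeds $L^{1/4}$. Before this time $|\Phi^{-1}(p_j)|\leq L^{3/4}$. Since $\Phi'(z)\leq(1+|z|)\Phi(-|z|)$, the minimum defining $b(p_j)$ is then attained by its first argument, for large $n$. When $(1+|z|)|e|$ is sufficiently close to zero, Taylor's theorem gives
\[
\Phi^{-1}\{\Phi(z)+\Phi'(z)e\}=z+e+\tfrac12ze^2+O\{(1+z^2)|e|^3\}.
\]
Also $\sqrt{\tau_j/\tau_{j-1}}=1-(2J\tau_{j-1})^{-1}+O(L^2/J^2)$. Up to and including the stopping time,
\[
Z_j-Z_{j-1}=\xi_j+\frac{Z_{j-1}}{2\tau_{j-1}}\Bigl(\xi_j^2-\frac1J\Bigr)+n^{o(1)}O(|\xi_j|^3+J^{-3/2}).
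\]
By \eqref{eq:moments}, the remainders have absolute sum $o_p(1)$. The sums of the middle terms have a compensator that is uniformly $o_p(1)$ by \eqref{eq:variances}, and a martingale part with variance at most $n^{o(1)}/J$. Thus $Z_k=Z_0+\sum_{j\leq k}\xi_j+o_p(1)$ uniformly up to the stopping time. Stopping therefore has probability tending to zero, and
\[
Z_J\Rightarrow N\{\Phi^{-1}(\alpha)+x\sqrt\cI,\,1\}.
\]
Since $\Pr(\widehat\theta_\alpha\leq\vartheta_n)=\E p_J=\E\Phi(\sqrt L\,Z_J)$, this proves \eqref{eq:clt}. The two consequences follow from the delta method and the continuous mapping theorem.
\end{proof}

\section{Proof of the lower bound at positive spreads}\label{app:bound}
Throughout this appendix, $0<\theta<1$ and the innovation law is regular. Expectations and $L^2$ norms refer to this law, and $K=K_\theta$. We write $\widehat\nu(u)=\int e^{iu\cdot y}\nu(y)\,dy$ for Fourier transforms.

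\subsection{Scores and reduction to a testing problem}
The states $H_t=(Q_t,\sigma_t)$ form a finite Markov chain with positive transition probabilities. Given the states, the returns are independent, and $Y_t$ has a positive density determined by $(H_{t-1},H_t)$. By a \emph{path} we mean a perturbation of these finitely many densities that is differentiable in quadratic mean. Its scores $s_t=s(H_{t-1},H_t,Y_t)$ are independent and centered given the states. Write $\E_n^s$ for expectation at the path parameter $n^{-1/2}$.

For a function $F$ of finitely many returns, put $\partial_sF=\sum_t\E(Fs_t)$. Only the dates on which $F$ depends contribute. If $F$ is bounded, $\partial_sF$ is the derivative of its mean along the path. If $\E(F\mid\cA)=0$, the Cauchy--Schwarz inequality for $\sum_{k\leq n}F^{(k)}$ and $\sum_{t\leq n}s_t$ gives
\begin{equation}\label{eq:scorebound}
|\partial_sF|\leq\|s_1\|_2\,\cV(F)^{1/2}.
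\end{equation}

From now on, $s$ is the score of the path with parameter $\theta+h\epsilon$ and innovations $(1+h'\epsilon)U_t$, for fixed $h,h'\in\R$. It is a path by the condition on $f$. Differentiating the moment identities along it gives
\begin{equation}\label{eq:scoremoment}
\partial_sm=-h\,\E\dot m,\qquad m\in\cM.
\end{equation}
With \eqref{eq:scorebound}, this shows that $\cI<\infty$.

\begin{proposition}\label{prop:power}
Suppose $\Psi_n:\R^n\to[0,1]$ has mean $1/2$ at the parameter $\theta$ for every absolutely continuous innovation law in the model. Then
\[
\limsup_{n\to\infty}\E_n^s\Psi_n\leq\Phi(|h|\sqrt\cI).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bound}\textup{(a)}, given Proposition~\ref{prop:power}]
Passing to a subsequence, assume that $\sqrt n(\theta_n-\theta)$ converges. For all but countably many $\vartheta$, the set $\{T_n=\vartheta\}$ is null for the product of Lebesgue measure and the law of the randomization. Choose such a value $\vartheta_n$ in $\theta_n+x_2/\sqrt n+[0,1/n]$. By median unbiasedness, the test $\Pr(T_n<\vartheta_n\mid Y)$ has mean exactly $1/2$ at $\vartheta_n$ for every absolutely continuous innovation law in the model.

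Multiply the returns by $\sqrt{\theta/\vartheta_n}$. Each class of innovation laws is scale invariant, so this moves the null value to $\theta$. The true law becomes, up to $o(1)$ in total variation, the law at $n^{-1/2}$ on a path as above with $h=-x_2$. Hence $\limsup\Pr(T_n<\theta_n+x_2/\sqrt n)\leq\Phi(x_2\sqrt\cI)$. In the same way, $\limsup\Pr(T_n>\theta_n-x_1/\sqrt n)\leq\Phi(x_1\sqrt\cI)$. Adding these bounds and subtracting one gives \eqref{eq:bound}. Regular laws are geometrically mixing, so Theorem~\ref{thm:clt} gives attainment.
\end{proof}

\subsection{Completeness of the moments in models (G) and (I)}
\begin{lemma}\label{lem:iid}
In model \textup{(G)} or \textup{(I)}, there is a path within the model that keeps $\theta$ fixed and whose score $s^0$ satisfies
\[
|\partial_sF-\partial_{s^0}F|\leq|h|\sqrt{\cI\,\cV(F)}
\]
for every centered, square integrable function $F$ of finitely many returns.
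\end{lemma}

\begin{proof}
Complete the square integrable functions of finitely many returns to a Hilbert space, using the squared seminorm $\cV(F-\E F)$. By \eqref{eq:scorebound}, $\partial_sF=\langle F,\mathfrak s\rangle$ for an element $\mathfrak s$ of this space. By \eqref{eq:information} and \eqref{eq:scoremoment}, its projection on the closure of $\cM$ has squared norm $h^2\cI$. Let $\mathfrak n$ be the residual. It suffices to find $s^0$ with $\partial_{s^0}=\langle\,\cdot\,,\mathfrak n\rangle$. Extend this functional complex linearly, and put $\lambda(u)=\langle e^{iu\cdot Y},\mathfrak n\rangle$. Then
\begin{equation}\label{eq:functional}
K(v)\lambda(u)=K(u)\lambda(v)\qquad\text{for matched }u,v.
\end{equation}

Fix $u\in\R^\ell$ with all $\cos(cu_t)\neq0$. For $k\in\{3,6,\ldots\}$, let $v^k$ have the entry $u_t$ at date $tk$ and zeros elsewhere. In both models, $v^k$ is matched with $u$ padded by zeros, and $K(v^k)=\prod_t\cos^2(cu_t)$. Expand $e^{iv^k\cdot Y}$ by writing each factor as its mean $\widehat f(u_t)\cos^2(cu_t)$ plus a centered part.

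Consider a term with a fixed set of at least two centered factors, and call it $F_k$. By one-dependence, $F_k$ is uncorrelated with a shift of $F_{k'}$ unless their first dates differ by at most one and their last dates differ by at most one. This forces $k=k'$ and leaves at most three shifts. The $F_k$ are thus orthogonal and bounded in the Hilbert space, so $\langle F_k,\mathfrak n\rangle\to0$. Letting $k\to\infty$ in \eqref{eq:functional} gives
\begin{equation}\label{eq:product}
\lambda(u)=K(u)\sum_{t}\eta(u_t)\prod_{j\neq t}\widehat f(u_j),\qquad\eta(z)=\frac{\lambda(z)}{\cos^2(cz)}.
\end{equation}

We next identify $\eta$. Let $p=\{f(\cdot-2c)+2f+f(\cdot+2c)\}/4$ be the density of a return. Let $\mathcal B$ be the space of Fourier transforms of functions $r$ with $\int|r|^2/p<\infty$; such functions are integrable. By \eqref{eq:window}, the functional
\[
k\longmapsto\langle e^{iaY_1}k(Y_2)e^{ia'Y_3},\mathfrak n\rangle
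\]
is bounded on $L^2(p)$. Hence $z\mapsto\lambda(a,z,a')$ lies in $\mathcal B$. So do $\widehat f(z)$ and $e^{\pm2icz}\widehat f(z)$. Choose $a_0\in(0,1)$ with $\widehat f(a_0)\neq0$. By \eqref{eq:product},
\[
\cos\{c(z-a)\}\cos\{c(z-a')\}\,\eta(z)\in\mathcal B\qquad\text{for }a,a'\in\{0,a_0\},
\]
where functions that agree off a discrete set are identified. These products of cosines span $1,e^{2icz},e^{-2icz}$. Therefore $\eta=\widehat r$ for an integrable function $r$ satisfying
\[
\int\frac{|r(x)|^2}{p(x+2c)}\,dx<\infty,\qquad\int\frac{|r(x)|^2}{p(x-2c)}\,dx<\infty.
\]
By unimodality, $p(x+2c)\leq f(x)$ to the right of a mode and $p(x-2c)\leq f(x)$ to its left. Hence $\int|r|^2/f<\infty$. Moreover, $r$ is real and $\int r=\lambda(0)=0$.

Take $s^0_t=(r/f)(U_t)$. By \eqref{eq:product} and continuity, $\partial_{s^0}$ and $\langle\,\cdot\,,\mathfrak n\rangle$ agree on trigonometric polynomials, and hence on all $F$. In model (I), $s^0$ is the score of the densities proportional to $f\{1+\epsilon r/(2f)\}^2$. In model (G), apply \eqref{eq:functional} to $(a,a')$ and $(\sqrt{a^2+a'^2},0)$. It shows that the continuous function $q=\widehat r/\widehat f$ satisfies $q(a)+q(a')=q(\sqrt{a^2+a'^2})$. Thus $q(a)$ is a multiple of $a^2$, and $s^0$ is a multiple of the score for $V$.
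\end{proof}

\subsection{Completeness of the moments in model (S)}
Call an integrable function on $\R^\ell$ a \emph{signed null density} if its Fourier transform is $K\widehat\mu$, where $\mu$ is integrable and even in each coordinate.

\begin{lemma}\label{lem:synthesis}
Let $\nu^+$ be an integrable function of $(y_0,\ldots,y_{\ell+1})$ that integrates every moment \eqref{eq:matched} of model \textup{(S)} on these coordinates to zero. Then its marginal $\nu$ on $(y_1,\ldots,y_\ell)$ is an $L^1$ limit of signed null densities.
\end{lemma}

\begin{proof}
For a sign vector $\epsilon$, write $\epsilon u$ for the coordinatewise product. The hypothesis says that
\begin{equation}\label{eq:proportional}
K(\epsilon u)\widehat\nu(u)=K(u)\widehat\nu(\epsilon u),
\end{equation}
and that the same holds for $\nu^+$. In the relation for $\nu^+$, let $\epsilon$ reverse all coordinates after $t$, where $0\leq t\leq\ell$. Only one factor of $K$ changes. Cancelling the others on a dense set and using continuity, we obtain
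\[
\cos\{c(u_t+u_{t+1})\}\,\widehat{\nu^+}(u)=\cos\{c(u_t-u_{t+1})\}\,\widehat{\nu^+}(\epsilon u).
\]
The cosine on the left is nonzero on a dense subset of the zero set of the cosine on the right. Hence $\widehat{\nu^+}$ vanishes on that entire zero set.

Now set $u_0=u_{\ell+1}=0$, and for $0\leq t\leq\ell$ define
\[
w_t(u)=\cos^2\{c(u_t-u_{t+1})\}+\cos^2\{c(u_t+u_{t+1})\}=1+\cos(2cu_t)\cos(2cu_{t+1}).
\]
We have shown that $\widehat\nu$ vanishes on $\{w_t=0\}$, which is a coset of a closed subgroup of $\R^\ell$. Such a coset is a set of spectral synthesis \citep[Theorem~7.5.2]{rudin1962}. That is, if it is the common zero set of the Fourier transforms of a closed ideal in $L^1(\R^\ell)$, then the ideal contains every function whose transform vanishes on it.

Let $P_t$ be the convolution operator with Fourier multiplier $1-w_t$. It is a contraction of $L^1$. By synthesis, $\nu$ lies in the closure of $(1-P_t)L^1$. The means $A_{t,k}=k^{-1}\sum_{j=0}^{k-1}P_t^j$ are contractions with $\|A_{t,k}(1-P_t)\|\leq2/k$, so $A_{t,k}\nu\to0$. These operators commute, and therefore
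\[
\nu_k=\prod_{t=0}^\ell(1-A_{t,k})\,\nu\longrightarrow\nu\quad\text{in }L^1.
\]
The multiplier of $1-A_{t,k}$ is $w_t$ times a polynomial in $w_t$. Also $\prod_tw_t(u)=2\sum_\epsilon K(\epsilon u)^2$. Thus, for a trigonometric polynomial $R_k$ that is even in each coordinate, \eqref{eq:proportional} gives
\[
\widehat\nu_k(u)=R_k(u)\sum_\epsilon K(\epsilon u)^2\,\widehat\nu(u)
=K(u)\cdot R_k(u)\sum_\epsilon K(\epsilon u)\widehat\nu(\epsilon u).
\]
The factor following $K(u)$ is the transform of an integrable function that is even in each coordinate. So $\nu_k$ is a signed null density.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}
\begin{proof}
\emph{Step 1: scores on a stretch.} Let $S_\ell=\E(\sum_{t=1}^\ell s_t\mid Y_1,\ldots,Y_\ell)$. In models (G) and (I), define $N_\ell$ in the same way from the score $s^0$ of Lemma~\ref{lem:iid}. In model (S), let $S_\ell-N_\ell$ be the $L^2$ projection of $S_\ell$ on the closed span of the generators of $\cM$ supported on dates $1,\ldots,\ell$. In every model,
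\begin{equation}\label{eq:distance}
\|S_\ell-N_\ell\|_2^2\leq(\ell+1)h^2\cI.
\end{equation}
In (G) and (I), this follows from Lemma~\ref{lem:iid} and \eqref{eq:window} with $F=S_\ell-N_\ell$. In (S), it holds because $|\E(mS_\ell)|=|h\E\dot m|\leq|h|\sqrt{(\ell+1)\cI}\,\|m\|_2$ for every $m$ in the span.

The families $S_\ell^2/\ell$ and $N_\ell^2/\ell$ are uniformly integrable. Indeed, $\ell^{-1/2}\sum_ts_t$ has a normal limit with the same variance, so its squares are uniformly integrable, and conditioning preserves this. The same applies to $s^0$. In model (S), given $\eta>0$, choose $m\in\cM$ with $2\partial_sm-\cV(m)\geq h^2\cI-\eta$. Let $R_\ell$ be the sum of its shifts that fit in $1,\ldots,\ell$. By \eqref{eq:distance},
\[
\|S_\ell-N_\ell-R_\ell\|_2^2=\|S_\ell-N_\ell\|_2^2-2\E(R_\ell S_\ell)+\E R_\ell^2\leq\eta\ell+O(1).
\]
Given $\cA$, the summands of $R_\ell$ are bounded, centered and finitely dependent. Hence $R_\ell/\sqrt\ell$ is bounded in $L^4$. As $\eta$ is arbitrary, uniform integrability follows.

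\emph{Step 2: cutting the test.} Fix $B\geq1$ and put $t_j=\lfloor jn/B\rfloor$. For an integer $k$, the $j$th \emph{core} consists of the dates $t_{j-1}+k<t\leq t_j-k$. Let $\Psi^{k}$ be the conditional expectation of $\Psi_n$ given $(H_{t-1},H_t,Y_t)$ at all core dates. This is a reverse martingale in $k$ with values in $[0,1]$. Its increments are orthogonal, so we can choose $k\in[\sqrt n,2\sqrt n]$ with $\|\Psi^{k-1}-\Psi^k\|_2\to0$.

Let $\bY$ denote the core returns and $\bH$ the $2B$ states at the ends of the cores. By the Markov property, $\Psi^k=\Psi^k(\bY,\bH)$. This function is defined at all its arguments, by integrating $\Psi_n$ over the omitted returns. Similarly, $\Psi^{k-1}=\Psi^{k-1}(\bY,O)$, where $O$ consists of the $2B$ additional returns and the $2B$ new end states. The transition probabilities and the finitely many return densities are positive. Hence the conditional law of $O$ given $(\bY,\bH)$ is bounded below by a nonzero measure $\pi$ that does not depend on $n$, $\bY$ or $\bH$. With $\overline\Psi=\E(\Psi^k\mid\bY)$, we obtain
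\[
\|\Psi^{k-1}-\Psi^k\|_2^2\geq\int\|\Psi^{k-1}(\bY,o)-\Psi^k\|_2^2\,\pi(do)
\geq\|\overline\Psi-\Psi^k\|_2^2\int\pi(do).
\]
So $\|\overline\Psi-\Psi^k\|_2\to0$.

Changing only the end states changes the joint density of the core data by a factor controlled by the $2B$ outermost core returns. Thus, for each value $\boldsymbol h$, the probability $\Pr(\bH=\boldsymbol h\mid\bY)$ is bounded below by a fixed positive continuous function of those returns, and its reciprocal is tight. Since the tests are bounded, it follows that
\begin{equation}\label{eq:endstates}
\|\Psi^k(\bY,\boldsymbol h)-\overline\Psi\|_2\to0\qquad\text{for every fixed }\boldsymbol h.
\end{equation}

\emph{Step 3: the power as a product.} Extend each core by two dates on each side, and call the result a \emph{stretch}. The gaps between stretches tend to infinity. So the joint law of the states and returns on the stretches has density $1+o(1)$, uniformly, with respect to the product of their marginal laws. Write $\E^\otimes$ for expectation under that product. Let $\sqrt n\,x_j$ and $\sqrt n\,y_j$ be the variables $S_\ell$ and $N_\ell$ computed on stretch $j$.

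Let $\Lambda_n$ be the likelihood ratio of the states and returns along the path. Let $\Pi_n=\prod_j(1+n^{-1/2}\sum_{t\in\text{core }j}s_t)$, which is bounded in $L^2$. Given the states, the returns form finitely many i.i.d.\ samples. Local asymptotic normality \citep[Theorem~7.2]{vaart1998} therefore gives
\[
(\Lambda_n,\Pi_n)\Rightarrow\Bigl(e^{\sum_jG_j-v/2},\ \prod_j(1+G_j)\Bigr),
\]
where $v=\E s_1^2$ and the $G_j$ are independent $N(0,v/B)$. Both coordinates are uniformly integrable. The $L^2$ distance between the two limits is $\{e^v-(1+v/B)^B\}^{1/2}$, which tends to zero as $B\to\infty$.

In $\E(\Psi_n\Pi_n)$ we can replace $\Psi_n$ by $\Psi^k$ with no error, and then by $\overline\Psi$ with error $o(1)$. We can also replace the cores by the stretches, and $\E$ by $\E^\otimes$, with error $o(1)$. Conditioning on the returns then gives
\begin{equation}\label{eq:alternative}
\lim_{B\to\infty}\limsup_{n\to\infty}\Bigl|\E_n^s\Psi_n-\E^\otimes\Bigl\{\overline\Psi\prod_j(1+x_j)\Bigr\}\Bigr|=0.
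\end{equation}

\emph{Step 4: the size as a product.} We claim that
\begin{equation}\label{eq:null}
\lim_{B\to\infty}\limsup_{n\to\infty}\Bigl|\frac12-\E^\otimes\Bigl\{\overline\Psi\prod_j(1+y_j)\Bigr\}\Bigr|=0.
\end{equation}
In models (G) and (I), this is Step 3 applied to the path with score $s^0$.

In model (S), fix a value $\boldsymbol\sigma$ of the end volatilities, and let $\boldsymbol Q$ be the vector of end trade directions. The function $\Psi^k(\bY,\boldsymbol Q,\boldsymbol\sigma)$ averages $\Psi_n$ over fair omitted trade directions and over a fixed sign-symmetric density for the omitted innovations. By hypothesis, $\Psi^k(\bY,\boldsymbol Q,\boldsymbol\sigma)-\frac12$ thus has mean zero under every sign-symmetric density for the core innovations. By linearity, this extends to every integrable function that is even in each coordinate.

We now replace the unobserved $\boldsymbol Q$ by functions of the returns next to the cores. For $0<a<1$ and $q=\pm1$, put
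\[
e_q^\pm(y)=\tfrac12\{\cos(ay)\pm q\cot(ac)\sin(ay)\}.
\]
Averaging over the sign of the innovation and over the outer trade direction gives
\begin{align*}
\E\{e_q^+(Y_t)\mid Q_t,|U_t|\}&=\cos^2(ac)\cos(aU_t)\,\boldsymbol1\{Q_t=q\},\\
\E\{e_q^-(Y_{t+1})\mid Q_t,|U_{t+1}|\}&=\cos^2(ac)\cos(aU_{t+1})\,\boldsymbol1\{Q_t=q\}.
\end{align*}
Let $Y_{(1)},\ldots,Y_{(2B)}$ be the returns adjacent to the cores. Using $e^+$ at left ends and $e^-$ at right ends, define
\[
F_a=\sum_{\boldsymbol q\in\{\pm1\}^{2B}}\bigl\{\Psi^k(\bY,\boldsymbol q,\boldsymbol\sigma)-\tfrac12\bigr\}\prod_{i=1}^{2B}e^\pm_{q_i}(Y_{(i)}).
\]
This is a bounded function of the returns on the cores extended by one date on each side. The weights $\cos(aU_t)$ are even. So, by the preceding paragraph, $F_a$ integrates to zero against every product of signed null densities on these extended cores.

On stretch $j$, the density of the returns multiplied by $1+y_j$ integrates every moment \eqref{eq:matched} to zero, by the definition of $N_\ell$. Lemma~\ref{lem:synthesis} applies to it. Since $F_a$ is bounded, we conclude that
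\[
\E^\otimes\Bigl\{F_a\prod_j(1+y_j)\Bigr\}=0.
\]
By \eqref{eq:endstates} and $e^\pm_1(y)+e^\pm_{-1}(y)=\cos(ay)$,
\[
\Bigl\|F_a-(\overline\Psi-\tfrac12)\prod_i\cos(aY_{(i)})\Bigr\|_2\to0\qquad(n\to\infty).
\]
As $a\to0$, the product of cosines tends to one in $L^2$, uniformly in $n$. Under $\E^\otimes$, the product $\prod_j(1+y_j)$ has mean one and is bounded in $L^2$. This proves \eqref{eq:null}.

\emph{Step 5: the Neyman--Pearson bound.} Let $B=B_n\to\infty$ so slowly that the errors in \eqref{eq:alternative} and \eqref{eq:null} tend to zero. Under $\E^\otimes$, the pairs $(x_j,y_j)$ are independent and centered. By Step 1, they have bounded total variance and satisfy Lindeberg's condition. Every subsequence therefore has a further subsequence on which $(\sum_jx_j,\sum_jy_j)$ converges to a centered Gaussian pair $(\Gamma_1,\Gamma_0)$, with convergence of the covariance matrix. By \eqref{eq:distance}, $\Delta^2=\Var(\Gamma_1-\Gamma_0)\leq h^2\cI$.

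The products $\prod_j(1+x_j)$ and $\prod_j(1+y_j)$ are bounded in $L^2$. Expanding their logarithms shows that they converge jointly to $\Lambda^1$ and $\Lambda^0$, where $\Lambda^i=\exp(\Gamma_i-\frac12\Var\Gamma_i)$. Since $0\leq\overline\Psi\leq1$, for every $z>0$ we have along this subsequence
\[
\limsup\E_n^s\Psi_n\leq\frac z2+\E(\Lambda^1-z\Lambda^0)_+.
\]
At $z=e^{-\Delta^2/2}$ the right side equals $\Phi(\Delta)$, which is at most $\Phi(|h|\sqrt\cI)$.
\end{proof}

\section{Boundary behavior and comparisons}

\subsection{Proof of Proposition~\ref{prop:roll}}\label{app:roll}
\begin{proof}
Since $\E m=0$ on $\cM$, coefficients that depend smoothly on $\theta$ may be used in \eqref{eq:information} without changing its value. In particular, we may use the moments \eqref{eq:euv}. As $a\to0$, the moment $a^{-2}e_{a,a}$ tends to $Y_1Y_2+\theta$ in $L^2$, and its mean derivative tends to one. By \eqref{eq:window}, the long-run variances converge. Hence $1/\cI\leq L_R$ in (G) and (S).

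In (I), $a^{-2}e^k_{a,a}$ tends in the same way to $Y_1Y_2+\theta-Y_1Y_k$. As in the proof of Lemma~\ref{lem:iid}, the terms $Y_1Y_k$ for $k=3,6,\ldots$ are bounded and orthogonal for the long-run inner product. Averaging over many such $k$ removes them and gives the same bound.

For the last claim, let $\theta=0$ and let $k(y)=\sum_ja_j\sin(u_jy)$ be a finite sum. The moment $\sum_{i,j}a_ia_je_{u_i,u_j}$ has mean derivative $\{\E k'(U_1)\}^2$ and long-run variance $\{\E k(U_1)^2\}^2$. Integration by parts gives $\E k'(U_1)=-\int kf'$. Such sums $k$ are dense among the odd functions in $L^2(f)$. Letting $k\to-f'/f$ gives $\cI\geq I_f^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}(b)}\label{app:boundary}
\begin{proof}
Matched frequencies have equal norms in every model, and $\dot K_0(u)=-|u|^2+\sum_tu_tu_{t+1}$. At $\theta=0$ with $N(0,V)$ innovations, we therefore have
\[
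\E\dot m_{u,v}=e^{-V|u|^2/2}\sum_t(v_tv_{t+1}-u_tu_{t+1})=V^{-2}\sum_t\E(m_{u,v}Y_tY_{t+1}).
\]
The outer identity also holds for $g$, where both sides equal $\{\E\psi'(Y_1)\}^2$. Since $\cV(Y_1Y_2)=V^2$, the Cauchy--Schwarz inequality gives $\cI\leq V^{-2}$. Proposition~\ref{prop:roll} gives equality.

For the lower bound it is enough to use Gaussian laws, which belong to all three models. Divide the returns by $\sqrt V$, so that $V=1$. Put $\Delta_t=Y_t-Y_{t+1}$ for $0\leq t\leq n$, with $Y_0=Y_{n+1}=0$. The likelihood ratio of spread $c$ against spread zero is
\[
e^{-nc^2}\prod_{t=0}^n\cosh(c\Delta_t)\;\widetilde\E\exp\Bigl(c^2\sum_{t=1}^nQ_{t-1}Q_t\Bigr),
\]
where under $\widetilde\E$ the $Q_t$ are independent signs with means $\tanh(c\Delta_t)$.

Suppose $\sqrt n\,c^2\to h\geq0$, and work under spread zero. Then $\max_t|c\Delta_t|\to0$ in probability. Since $\E\Delta_t^4=12$ at interior dates,
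\[
\sum_t\log\cosh(c\Delta_t)=\frac{c^2}2\sum_t\Delta_t^2-h^2+o_p(1).
\]
Since $\E\Delta_{t-1}\Delta_t=-1$, the $\widetilde\E$-mean of $c^2\sum_tQ_{t-1}Q_t$ tends to $-h^2$ in probability. After centering, this sum has bounded one-dependent terms and converges conditionally to $N(0,h^2)$. Its exponential moments are uniformly bounded, by Hoeffding's inequality on odd and even dates. The last factor of the likelihood ratio thus tends to $e^{-h^2/2}$ in probability. The log likelihood ratio is therefore
\[
h(A_n-B_n)-\tfrac32h^2+o_p(1),\qquad
A_n=\frac1{\sqrt n}\sum_t(Y_t^2-1),\quad B_n=\frac1{\sqrt n}\sum_tY_tY_{t+1}.
\]
The pair $(A_n,B_n)$ converges to independent centered normals with variances $2$ and $1$.

By rescaling and contiguity, if the innovation variance is also changed to $1+h'/\sqrt n$, the log likelihood ratio becomes
\[
(h+h'/2)A_n-hB_n-(h+h'/2)^2-h^2/2+o_p(1).
\]
For $h_0,h_1\geq0$, the points $(h,h')=(h_0,2h_1-2h_0)$ and $(h_1,0)$ thus converge to Gaussian shifts at distance $|h_1-h_0|$. By the Neyman--Pearson lemma, tests of size at most $1/2$ at the first point have limiting power at most $\Phi(|h_1-h_0|)$ at the second.

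Return to the original units, and pass to a subsequence on which $\sqrt n\,\theta_n$ converges. Apply this bound to the tests $\{T_n<\theta_n+x_2/\sqrt n\}$ and $\{T_n>\theta_n-x_1/\sqrt n\}$. Each has size at most $1/2$ when the parameter equals its threshold. Their limiting probabilities at $\theta_n$ are at most $\Phi(x_2/V)$ and $\Phi(x_1/V)$, which gives \eqref{eq:bound}. Attainment follows from Theorem~\ref{thm:clt}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abdi and Ranaldo(2017)]{abdi2017}
F.~Abdi and A.~Ranaldo. A simple estimation of bid-ask spreads from daily close, high, and low prices. \emph{Review of Financial Studies}, 30, 2017.

\bibitem[Ardia et~al.(2024)]{ardia2024}
D.~Ardia, E.~Guidotti, and T.~A. Kroencke. Efficient estimation of bid--ask spreads from open, high, low, and close prices. \emph{Journal of Financial Economics}, 161, 2024.

\bibitem[arXiv:2612.40567(2026)]{loot2026}
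Leave-one-out testing by betting. Preprint, arXiv:2612.40567.

\bibitem[Chamberlain(1987)]{chamberlain1987}
G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 1987.

\bibitem[Chen et~al.(2017)]{chen2017}
X.~Chen, O.~Linton, and Y.~Yi. Semiparametric identification of the bid--ask spread in extended Roll models. \emph{Journal of Econometrics}, 200, 2017.

\bibitem[Chen et~al.(2019)]{chen2019}
X.~Chen, O.~Linton, S.~Schneeberger, and Y.~Yi. Semiparametric estimation of the bid--ask spread in extended Roll models. \emph{Journal of Econometrics}, 208, 2019.

\bibitem[Corwin and Schultz(2012)]{corwin2012}
S.~A. Corwin and P.~Schultz. A simple way to estimate bid-ask spreads from daily high and low prices. \emph{Journal of Finance}, 67, 2012.

\bibitem[Coudin and Dufour(2009)]{coudin2009}
E.~Coudin and J.-M. Dufour. Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal}, 12, 2009.

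\bibitem[Feuerverger and McDunnough(1981)]{feuerverger1981}
A.~Feuerverger and P.~McDunnough. On the efficiency of empirical characteristic function procedures. \emph{Journal of the Royal Statistical Society, Series B}, 43, 1981.

\bibitem[Gassiat and Rousseau(2016)]{gassiat2016}
E.~Gassiat and J.~Rousseau. Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli}, 22, 2016.

\bibitem[Hansen(1982)]{hansen1982}
L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50, 1982.

\bibitem[Harris(1990)]{harris1990}
L.~Harris. Statistical properties of the Roll serial covariance bid/ask spread estimator. \emph{Journal of Finance}, 45, 1990.

\bibitem[Hasbrouck(2004)]{hasbrouck2004}
J.~Hasbrouck. Liquidity in the futures pits: Inferring market dynamics from incomplete data. \emph{Journal of Financial and Quantitative Analysis}, 39, 2004.

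\bibitem[Hasbrouck(2009)]{hasbrouck2009}
J.~Hasbrouck. Trading costs and returns for U.S. equities: Estimating effective costs from daily data. \emph{Journal of Finance}, 64, 2009.

\bibitem[Jahan-Parvar and Zikes(2023)]{jahan2023}
M.~R. Jahan-Parvar and F.~Zikes. When do low-frequency measures really measure effective spreads? Evidence from equity and foreign exchange markets. \emph{Review of Financial Studies}, 36, 2023.

\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez2026}
D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

\bibitem[Moss and Rousseau(2024)]{moss2024}
D.~Moss and J.~Rousseau. Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. \emph{Electronic Journal of Statistics}, 18, 2024.

\bibitem[Pfanzagl(1970)]{pfanzagl1970}
J.~Pfanzagl. On the asymptotic efficiency of median unbiased estimates. \emph{Annals of Mathematical Statistics}, 41, 1970.

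\bibitem[Pfanzagl(1979)]{pfanzagl1979}
J.~Pfanzagl. On optimal median unbiased estimators in the presence of nuisance parameters. \emph{Annals of Statistics}, 7, 1979.

\bibitem[Rana et~al.(2026)]{rana2026}
A.~Rana, S.~R. Iyer, and S.~Juneja. Bias correcting transaction cost models for characteristic function based estimators. arXiv preprint, October 2026.

\bibitem[Roll(1984)]{roll1984}
R.~Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. \emph{Journal of Finance}, 39, 1984.

\bibitem[Rudin(1962)]{rudin1962}
W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem[Shafer and Vovk(2001)]{shafer2001}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

\bibitem[Stevens(1950)]{stevens1950}
W.~L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika}, 37, 1950.

\bibitem[van~der Vaart(1998)]{vaart1998}
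A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
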